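\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Data Dependent Kernels:\\ A Square-Root Law for Local Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In introducing the Isolation Distributional Kernel (IDK), Ting, Xu, Washio and Zhou asserted that a kernel mean embedding detects anomalies well only if its kernel is both data dependent and characteristic. We determine how much data dependence is needed. We measure it by the \emph{order} $\psi$ of a detector, the number of data points that it examines jointly. The task is to rank local anomalies below normal points when every cluster holds at least a fraction $1/k$ of the data and the cluster scales are arbitrary. In each fixed dimension, the least order that solves this task is $\Theta(\sqrt{k})$. The lower bound covers every bounded kernel and every isolation mechanism, even with infinitely many partitionings. For $\psi$ between the orders $\sqrt{k}$ and $k$, the best possible margin is $\exp(-\Theta(k/\psi))$, and a new detector with signed hyperspheres attains it. IDK itself needs subsample size $\Theta(k)$. The characteristic property is unnecessary: a kernel of rank one has the optimal order.
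\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{N}{ormal} data often form clusters of very different densities. A point just outside a tight cluster may then be anomalous, although it is closer to its neighbours than the members of a diffuse cluster are to theirs. Such points are called local anomalies \cite{LOF}.

Kernel mean embedding \cite{KME} scores a point by its average similarity to the data. Ting et al.\ \cite{IDK} found that this score improves greatly when the Gaussian kernel is replaced by an Isolation Kernel \cite{IK} built from small random subsamples. They concluded that the kernel of an effective detector has to be \emph{data dependent} and \emph{characteristic}. Their evidence on detection is experimental, since their theorems concern the kernel and not the ranking it produces.

Data dependence is a matter of degree: a kernel may be built from two data points or from thousands. We therefore ask \emph{how many data points a detector must examine jointly in order to find local anomalies}. Let $1/k$ be the smallest share of the data that counts as a normal cluster. This paper contributes the following.
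\begin{enumerate}
\item Proving that every bounded score averaged over subsamples of size $\psi$ fails once $k\ge512\psi^2$, even on well separated uniform clusters. Versions of this bound cover finite datasets, parameter tuning and the area under the ROC curve (AUC).
\item Constructing a detector that succeeds with $\psi=O(\sqrt{k})$ for every data distribution.
\item Determining the price of a small subsample: the optimal margin is $\exp(-\Theta(k/\psi))$, and a voting ensemble needs $\exp(\Theta(k/\psi))$ members.
\item Proving that the least subsample size at which IDK succeeds is $\Theta(k)$.
\item Showing that a successful kernel need not be characteristic.
\end{enumerate}

\section{Background}

We recall IDK and three classical facts about polynomials. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
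\toprule
$P$ & a Borel probability measure on $\R^d$, e.g., the empirical measure of a dataset\\
$B(x,r)$, $B^\circ(x,r)$ & closed and open Euclidean balls\\
$U_B$, $\lambda B$ & uniform distribution on a closed ball $B$; concentric dilate of $B$\\
$s(x|P)$ & score of $x$; a low score indicates an anomaly\\
$\psi$, $t$ & subsample size; number of subsamples\\
$1/k$, $\varepsilon/k$ & least mass of a cluster; tolerated contamination\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Kernel mean embedding and IDK}

A kernel $\kappa$ gives the score $\int\kappa(x,y)\,dP(y)$. The kernel of \cite{IDK} is defined as follows. Draw centres $Z_1,\dots,Z_\psi$ from $P$, with $\psi\ge2$, and let $\rho_i=\min_{j\ne i}|Z_i-Z_j|$. A point covered by at least one hypersphere $B^\circ(Z_i,\rho_i)$ joins the cell of the nearest centre whose hypersphere covers it, with ties broken by index. Other points have no cell. The similarity of two points is the probability that they share a cell. The IDK score is thus
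\[
s_I(x|P)=\Pr(x\text{ and }Y\text{ share a cell}),\qquad Y\sim P .
\]
In practice the probability is estimated from $t$ subsamples. All draws in this paper are independent, so a dataset is sampled with replacement.

\subsection{Three polynomial inequalities}

Let $q$ be a real polynomial of degree at most $\psi$, and write $\|q\|_S=\sup_S|q|$. The inequalities of Markov, Chebyshev and Remez \cite[Ch.~5]{BE} give
\begin{align}
\|q'\|_{[0,b]}&\le(2\psi^2/b)\,\|q\|_{[0,b]},\label{eq:markov}\\
|q(ub)|&\le(4u-2)^\psi\,\|q\|_{[0,b]}&&\text{for }u\ge1,\label{eq:cheb}\\
\|q\|_{[0,1]}&\le(4/\ell)^\psi\,\|q\|_S&&\text{for }S\subset[0,1]\text{ of measure at least }\ell>0.\label{eq:remez}
\end{align}

\section{The Order of a Detector}

\subsection{A measure of data dependence}

\begin{definition}
A \textbf{detector of order $\psi$} is a measurable function $h:\R^d\times(\R^d)^\psi\to\R$. Its score is
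\[
s(x|P)=\E\,h(x;Z_1,\dots,Z_\psi),\qquad Z_1,\dots,Z_\psi\sim P.
\]
It is \textbf{bounded} if $0\le h\le1$.
\end{definition}

Internal randomness can be averaged into $h$, and we may take $h$ symmetric in the $Z_i$. Any bounded range can be rescaled to $[0,1]$ without changing the ranking. No continuity or invariance is assumed.

A data independent kernel gives order $1$. A kernel averaged over subsamples of size $\psi$, such as that of IDK, gives order $\psi+1$. The mean depth of iForest \cite{iForest} and the score of iNNE \cite{iNNE} have order $\psi$. Methods that process the whole dataset jointly, such as LOF and one-class SVM, are outside this model.

\subsection{Normal points and local anomalies}

Fix $d$ and a constant $A\ge3^d$. Below, $c$ and $C$ are positive constants that depend only on $d$ and $A$. Let $k\ge1$ be an integer and $0\le\varepsilon<1$.

\begin{definition}\label{def:normal}
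A point $x$ is \textbf{$(k,\varepsilon)$-normal} for $P$ if $P(\{x\})\le\varepsilon/k$ and
\[
P(B(x,2r))\le A\,P(B(x,r))+\varepsilon/k\qquad\text{whenever }P(B(x,r))<1/k .
\]
A point $y$ is a \textbf{$(k,\varepsilon)$-anomaly} for $P$ if all but $\varepsilon/k$ of the mass is covered by countably many Borel sets $S$ with
\[
P(S)\ge1/k\qquad\text{and}\qquad\operatorname{diam}S<\operatorname{dist}(y,S).
\]
\end{definition}

Around a normal point, mass accumulates gradually until it amounts to a cluster. An anomaly is far from each cluster on that cluster's own scale.

For the basic example, fix any $\lambda\ge5$. A \textbf{clean $k$-mixture} is a distribution $P=\sum_iw_iU_{B_i}$ with all $w_i\ge1/k$ and with pairwise disjoint dilates $\lambda B_i$. Every point outside the dilates is a $(k,0)$-anomaly. Every $x\in B_i$ is $(k,0)$-normal. Indeed, if $P(B(x,r))<1/k$, then $r<\operatorname{diam}B_i$, so $B(x,2r)\subset5B_i$. Convexity of $B_i$ then gives $P(B(x,2r))\le2^dP(B(x,r))$.

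\begin{definition}
A detector \textbf{resolves $(k,\varepsilon)$} if $s(x|P)>s(y|P)$ for every $P$, every $(k,\varepsilon)$-normal $x$ and every $(k,\varepsilon)$-anomaly $y$. Its \textbf{margin} is the infimum of $s(x|P)-s(y|P)$ over these triples.
\end{definition}

\subsection{The square-root law}

\begin{thm}\label{thm:main}
There is $\varepsilon_0=\varepsilon_0(d,A)>0$ such that the following hold for all $k$ and all $0\le\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] If $\psi\le\sqrt{k/512}$, no bounded detector of order $\psi$ resolves $(k,\varepsilon)$. If $\psi\ge C\sqrt k$, some bounded detector of order $\psi$ does.
\item[(b)] For $\psi\ge C\sqrt k$, the supremum $\gamma^*$ of the margins of bounded detectors of order $\psi$ satisfies
\[
e^{-C(1+k/\psi)}\le\gamma^*\le e^{-\lfloor k/(4000\psi)\rfloor}.
\]
\item[(c)] IDK with subsample size $\psi$ fails to resolve $(k,\varepsilon)$ if $\psi\le ck$. It resolves $(k,\varepsilon)$ if $Ck\le\psi\le2Ck$.
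\end{enumerate}
\end{thm}

Put plainly, \textbf{a detector that examines $\psi$ points at a time can handle clusters of mass about $1/\psi^2$ and no smaller, while IDK stops at mass about $1/\psi$.}

Section~\ref{sec:lower} proves the negative halves of (a) and (b), and Section~\ref{sec:upper} proves the positive halves. Section~\ref{sec:idk} proves (c). Earlier work is discussed in Section~\ref{sec:relation}.

\section{Theoretical Analysis: Is Data Dependence Necessary?}\label{sec:lower}

For a finite measure $\mu$, put
\[
H_{xy}(z)=h(y;z)-h(x;z),\qquad F_{xy}(\mu)=\int H_{xy}\,d\mu^{\otimes\psi}.
\]
If $\mu=wP$ with $w>0$, then $F_{xy}(\mu)=w^\psi\big(s(y|P)-s(x|P)\big)$. For a mixture with fixed components, $F_{xy}$ is a polynomial of degree at most $\psi$ in the weights.

The idea is to find data on which the detector most strongly prefers one anomaly $y$ to another anomaly $x$. We then make $x$ normal by adding a small cluster around it. The new cluster is an average of tight clumps, each of which would leave $x$ anomalous. Extremality limits the effect of these clumps, so the preference for $y$ survives.

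\subsection{Two lemmas}

Let $\N=\{0,1,\dots\}$, and write $|n|$ for the sum of the entries of a vector $n$.

\begin{lem}\label{lem:poly}
Let $F$ be a polynomial of degree at most $\psi$ on $\R^I$, with $I$ finite, and let $a=1/(100\psi)$. Suppose that $|F(n)|\le Me^{a|n|}$ for all $n\in\N^I$. Then for every $n\in\N^I$:
\begin{enumerate}
\item[(i)] $|\partial_{i_1}\cdots\partial_{i_j}F(n)|\le10^{-j}Me^{a|n|}$ for all $i_1,\dots,i_j\in I$;
\item[(ii)] if $M>0$ and $|F(n)|\ge\frac12Me^{a|n|}$, then $|n|\le510\psi^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $b=100\psi^2$, $q(u)=e^{-a|n|}F(n+ue_i)$ and $Q(u)=q(u)(1-u/b)^\psi$. On $[0,b]$ we have $(1-u/b)^\psi\le e^{-au}$, so $|Q|\le M$ at the integers of this interval. With norms taken on $[0,b]$, it follows that $\|Q\|\le M+\frac12\|Q'\|$. Since $\deg Q\le2\psi$, inequality \eqref{eq:markov} gives $\|Q'\|\le0.08\|Q\|$. Hence $\|Q'\|\le M/12$ and
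\[
|q'(0)|=|Q'(0)+aq(0)|\le M/12+M/100\le M/10 .
\]
Thus $\partial_iF$ satisfies the hypothesis with $M/10$ in place of $M$. Iterate.

(ii) Let $n^\rho$ have independent entries $n^\rho_i\sim\mathrm{Bin}(n_i,\rho)$. Then $q(\rho)=\E F(n^\rho)$ is a polynomial of degree at most $\psi$, and $q(1)=F(n)$. For $0\le\rho\le1/2$,
\[
|q(\rho)|\le M\Big(\frac{1+e^a}{2}\Big)^{|n|}\le Me^{0.51a|n|}.
\]
By \eqref{eq:cheb}, $\frac12Me^{a|n|}\le6^\psi Me^{0.51a|n|}$. So $0.49a|n|\le\psi\ln12$, which gives $|n|\le510\psi^2$.
\end{proof}

Call a closed ball \emph{rational} if its centre and its positive radius are rational.

\begin{lem}\label{lem:vitali}
Let $B_1,\dots,B_j$ be balls, not necessarily distinct, and let $x\in\R^d$. Then $U_{B_1}\otimes\dots\otimes U_{B_j}$ is a countable convex combination of products $U_{C_1}\otimes\dots\otimes U_{C_j}$, where the $C_i\subset B_i$ are rational balls whose dilates $\lambda C_i$ are pairwise disjoint and avoid $x$.
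\end{lem}

\begin{proof}
Take only those products $C_1\times\dots\times C_j$ whose factors have a common radius. They are closed balls of a norm on $\R^{dj}$. Every interior point of $B_1\times\dots\times B_j$ whose $j$ entries are distinct and different from $x$ lies in arbitrarily small such products. By the Vitali covering theorem, countably many disjoint ones cover almost all of $B_1\times\dots\times B_j$. Weight them by volume.
\end{proof}

\subsection{Order $\sqrt{k}$ is necessary}

\begin{thm}\label{thm:lower}
Let $h$ be a bounded detector of order $\psi$, and let $0<\delta<1$. There are a clean $512\psi^2$-mixture $P$, a component ball $B_0$ and a point $y$ outside all the dilates such that
\[
U_{B_0}\{x:\ s(x|P)\le s(y|P)\}\ge1-\delta .
\]
The dilates and $y$ can be taken inside $O=B^\circ(0,1)$.
\end{thm}

\begin{proof}
A \emph{configuration} $n$ assigns positive integers $n_B$ to finitely many rational balls $B$ whose dilates are pairwise disjoint and lie in $O$. Put $\mu_n=\sum_Bn_BU_B$, and let $O_n$ be the open set obtained by removing these dilates from $O$. With $a=1/(100\psi)$, define
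\[
M=\sup_n\ e^{-a|n|}\esssup_{(x,y)\in O_n^2}|F_{xy}(\mu_n)| .
\]
This is finite because $|F_{xy}(\mu_n)|\le|n|^\psi$. Call $(x,y)$ \emph{typical} if $|F_{xy}(\mu_n)|\le Me^{a|n|}$ for every $n$ with $x,y\in O_n$. There are countably many configurations, so almost every pair is typical.

\emph{Step 1: an extremal configuration.} There is an $n$ with $|n|\le510\psi^2$ such that
\begin{equation}\label{eq:extremal}
F_{xy}(\mu_n)\ge\tfrac12Me^{a|n|}
\end{equation}
on a set of typical pairs of positive measure in $O_n^2$. If $M=0$, take the empty configuration. If $M>0$, the definition of $M$ and the identity $F_{xy}=-F_{yx}$ give an $n$ satisfying \eqref{eq:extremal} on such a set. Fix one pair in that set. Lemma~\ref{lem:poly}(ii), with one variable for each ball of $n$, gives $|n|\le510\psi^2$.

\emph{Step 2: the new cluster.} By Fubini's theorem, there is $y\in O_n$ for which
\[
E=\{x\in O_n:\ (x,y)\text{ is typical and satisfies \eqref{eq:extremal}}\}
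\]
has positive measure. Near a density point of $E$ other than $y$, choose a rational ball $B_0$ with $\lambda B_0\subset O_n\setminus\{y\}$ and $U_{B_0}(E)\ge1-\delta$. Then $P=(\mu_n+U_{B_0})/(|n|+1)$ is a clean $512\psi^2$-mixture.

\emph{Step 3: the ranking survives.} Fix $x\in E\cap B_0$. For $1\le j\le\psi$, let
\[
L_j(\nu_1,\dots,\nu_j)=\frac{\psi!}{(\psi-j)!}\int H_{xy}\,d\big(\nu_1\otimes\dots\otimes\nu_j\otimes\mu_n^{\otimes(\psi-j)}\big).
\]
By symmetry of $h$, this is the derivative $\partial_{u_1}\cdots\partial_{u_j}F_{xy}(\mu_n+\sum_iu_i\nu_i)$ at $u=0$.

Let $C_1,\dots,C_j\subset B_0$ be as in Lemma~\ref{lem:vitali}. Their dilates lie in $\lambda B_0$ and avoid $x$. Hence any nonnegative integer weights on these balls and on the balls of $n$ form a configuration $n'$ with $x,y\in O_{n'}$. Since $(x,y)$ is typical, Lemma~\ref{lem:poly}(i) gives
\[
|L_j(U_{C_1},\dots,U_{C_j})|\le10^{-j}Me^{a|n|}.
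\]
By Lemma~\ref{lem:vitali}, the same bound holds for $L_j(U_{B_0},\dots,U_{B_0})$. Therefore
\[
F_{xy}(\mu_n+U_{B_0})=F_{xy}(\mu_n)+\sum_{j=1}^\psi\frac{L_j(U_{B_0},\dots,U_{B_0})}{j!}
\ge\big(\tfrac12-(e^{0.1}-1)\big)Me^{a|n|}\ge0 .
\]
Thus $s(x|P)\le s(y|P)$ for every $x\in E\cap B_0$.
\end{proof}

The case $\psi=1$ reads: \textbf{every bounded data independent kernel, characteristic or not, scores nearly all of some cluster of mass at least $1/512$ no higher than an anomaly.}

\subsection{Small subsamples force small margins}

\begin{thm}\label{thm:margin}
Let $h$ be a bounded detector of order $\psi$, and let $b=\lfloor k/(4000\psi)\rfloor$. Some clean $k$-mixture $P$ has a $(k,0)$-normal point $x$ and a $(k,0)$-anomaly $y$ with $s(x|P)-s(y|P)\le e^{-b}$.
\end{thm}

\begin{proof}
The claim is trivial if $b=0$, and it follows from Theorem~\ref{thm:lower} if $k\ge512\psi^2$. Otherwise $\alpha=512b^2/k$ lies in $(0,1/2)$. Fix a ball $B$ with $\lambda B$ disjoint from $O$, and consider $P=\alpha P'+(1-\alpha)U_B$.

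Let $\xi\sim\mathrm{Bin}(\psi,\alpha)$ be the number of subsample points drawn from $P'$. As a function of $x$ and $P'$, the quantity $\E[h(x;Z)\mathbf 1\{\xi\le b\}]$ is the score of a bounded detector of order $b$: the component labels and the draws from $U_B$ are its internal randomness. Theorem~\ref{thm:lower} gives a clean $512b^2$-mixture $P'$ in $O$, a point $x$ in one of its balls and a point $y\in O$ outside its dilates, for which this score is no larger at $x$ than at $y$. Then $P$ is a clean $k$-mixture, and
\[
s(x|P)-s(y|P)\le\Pr(\xi\ge b)\le\Big(\frac{e\psi\alpha}{b}\Big)^b\le\Big(\frac{512e}{4000}\Big)^b\le e^{-b}.\qedhere
\]
\end{proof}

\subsection{Finite datasets and parameter tuning}

The cluster radii in Theorem~\ref{thm:lower} depend on the detector. One might hope to escape by knowing the possible scales in advance, or by selecting the best of several parameter values, as in the experiments of \cite{IDK}. A small amount of contamination defeats both.

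\begin{thm}\label{thm:finite}
Let $0<\varepsilon<1$ and $k\ge512J^3\psi^2$. There is a finite subset $\Omega$ of a line with the following property. For any $J$ detectors of order $\psi$, bounded or not, there is a dataset $D$ of points of $\Omega$, with repetitions, on which every one of them scores some $(k,\varepsilon)$-normal point of $D$ no higher than some $(k,\varepsilon)$-anomaly of $D$.
\end{thm}

\begin{proof}
Put $\Psi=J\psi$, $a=1/(100\Psi)$, $m=\lceil2k/\varepsilon\rceil$, $\eta=1/(4m)$ and $L=\lceil\Psi\log_2(mk)\rceil$. Take $2J$ distinct integers $x_1,y_1,\dots,x_J,y_J$ as \emph{anchors}. For $1\le l\le L$, the \emph{sites of level $l$} of an anchor $p$ are the points $p+i\eta^l$ with $1\le|i|\le m$. Let $\Omega$ consist of all anchors and sites. Let $\beta$ put mass $1/(2mJ)$ on each anchor. A \emph{noise} is a measure on $\Omega$ of mass at most $1/m$.

Let $F_j(\mu)$ be $F_{x_jy_j}(\mu+\beta)$ for the $j$-th detector. Let $F$ be the product of those $F_j$ that are not identically zero. It is a nonzero polynomial of degree at most $\Psi$ on $\R^\Omega$. For $0\le l\le L$, define
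\[
M_l=\sup\,e^{-a|n|}|F(n+\nu)|,
\]
where $\nu$ is a noise and $n$ is an $\N$-valued measure on the sites of level at most $l$. The noises form a compact set with interior, so $0<M_0<\infty$.

The measure $u(n+\nu)$ is a noise for $0\le u\le1/(m(|n|+1))$. By \eqref{eq:cheb}, $|F(n+\nu)|\le(4m(|n|+1))^\Psi M_0$. Since $|n|+1\le100\Psi^2e^{a|n|/\Psi}$, we obtain $M_L\le(400m\Psi^2)^\Psi M_0\le2^LM_0$. Hence $M_l\le2M_{l-1}$ for some $l\ge1$.

Choose $n$ on the levels below $l$, and a noise $\nu$ with rational masses, such that $|F(n+\nu)|\ge\frac12M_{l-1}e^{a|n|}$. By Lemma~\ref{lem:poly}(ii), $|n|\le510\Psi^2$. Let $p_j=x_j$ if $F_j(n+\nu)\ge0$, and $p_j=y_j$ otherwise. Let $v$ put mass $1/(2mJ)$ on each level-$l$ site of each $p_j$, so that $v$ has total mass $1$. For $0\le u\le1$, Taylor's formula and Lemma~\ref{lem:poly}(i) give
\[
|F(n+\nu+uv)-F(n+\nu)|\le(e^{0.1}-1)M_le^{a|n|}<\tfrac12M_{l-1}e^{a|n|}.
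\]
So no factor of $F$ changes sign along this segment. Let $P$ be the normalisation of $n+\nu+v+\beta$. It has rational masses, so it is the empirical measure of a dataset. On it, detector $j$ scores $p_j$ no higher than the other anchor of its pair.

It remains to check Definition~\ref{def:normal}. The mass before normalisation lies in $[1,512\Psi^2]\subset[1,k/J]$. Thus each atom of $n$ and each of the $J$ clusters of $v$ has $P$-mass at least $1/k$, while $\nu+\beta$ contributes at most $2/m\le\varepsilon/k$. A cluster of $v$ has diameter at most $1/2$, and its distance from every other anchor is at least $3/4$. Hence the anchors other than the $p_j$ are anomalies.

Finally, $P(\{p_j\})\le\varepsilon/k$. If $P(B(p_j,r))<1/k$, then $r<m\eta^l$. In that case $B(p_j,2r)$ contains only noise and equal masses at points $p_j+i\eta^l$, $|i|\le m$. Doubling $r$ at most triples the number of these points in the ball. So $p_j$ is normal.
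\end{proof}

\subsection{Every fixed order can be driven to chance level}

With more clusters, the failure extends from one cluster to half of the data. The AUC against an anomaly $y$ is $\Pr(s(X|P)>s(y|P))+\frac12\Pr(s(X|P)=s(y|P))$, where $X\sim P$.

\begin{thm}\label{thm:auc}
For every $\psi$ and $\delta>0$ there is $k=k(\psi,\delta)$ such that every bounded detector of order $\psi$ has AUC at most $\frac12+\delta$ on some clean $k$-mixture, against some point outside its dilates.
\end{thm}

\begin{proof}
If $H_{xy}(z)=0$ for almost all $(x,y,z)$, any clean mixture and almost any $y$ give AUC $1/2$. Otherwise rescale $h$ so that $\esssup|H|=1$. Fix a small $\beta>0$.

By Lebesgue differentiation, there are balls $B_1,\dots,B_\psi$ with $|\int H_{xy}\,dU_{B_1}\cdots dU_{B_\psi}|>1/2$ on a set of pairs of positive measure. By polarisation, this integral equals
\[
\frac1{\psi!}\sum_{I\subset\{1,\dots,\psi\}}(-1)^{\psi-|I|}F_{xy}\Big(\sum_{i\in I}U_{B_i}\Big).
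\]
So some average $P_1$ of the $U_{B_i}$ has $|F_{xy}(P_1)|\ge\frac12(2e)^{-\psi}$ on a set $E$ of positive measure. Choose balls $B,B'$ such that $E$ fills a fraction at least $1-\beta$ of $B\times B'$, and put
\[
P_\alpha=\alpha P_1+(1-\alpha)(U_B+U_{B'})/2.
\]
By \eqref{eq:remez}, there is $\eta=\eta(\psi,\beta)>0$ such that, for $(x,y)\in E$, the set of $\alpha\in[0,1]$ with $|F_{xy}(P_\alpha)|<4\eta$ has measure at most $\beta^2$. Hence some $\alpha\le\beta$ has $|F_{xy}(P_\alpha)|\ge4\eta$ on a fraction at least $1-2\beta$ of $B\times B'$.

Let $s^*$ be the essential supremum of $s(\cdot|P_\alpha)$ on $B\cup B'$. The set $\{s>s^*-4\eta\}$ then fills a fraction at most $\sqrt{2\beta}$ of one of the two balls. Choose $y$ with $s(y|P_\alpha)>s^*-\eta$ and with $|H_{xy}(z)|\le1$ for almost all $(x,z)$. For $X\sim P_\alpha$,
\[
\Pr\big(F_{Xy}(P_\alpha)\ge3\eta\big)\ge\pi_\beta:=(1-\beta)(1-\sqrt{2\beta})/2 .
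\]

By Lemma~\ref{lem:vitali}, independent points $X_1,\dots,X_k\sim P_\alpha$ can be generated in two stages. First draw balls $C_1,\dots,C_k$ whose dilates are disjoint and avoid $y$. Then draw $X_i\sim U_{C_i}$ independently. Put $P=\frac1k\sum_iU_{C_i}$.

Let $V_i$ be the average of $H_{X_iy}$ over all $\psi$-subsets of the other $k-1$ points. Given $X_i$, this U-statistic has mean $F_{X_iy}(P_\alpha)$ and variance at most $\psi/(k-1)$ \cite{Hoeffding}. Its conditional mean given $X_i$ and the balls is within $\psi(\psi+1)/k$ of $F_{X_iy}(P)$, because $\psi$ uniform indices contain a repetition or the index $i$ with probability at most $\psi(\psi+1)/(2k)$. So for $k$ large in terms of $\psi$ and $\beta$,
\[
\E\,|F_{X_iy}(P)-F_{X_iy}(P_\alpha)|\le\beta\eta,
\]
and $\Pr(F_{X_iy}(P)>0)\ge\pi_\beta-\beta$. Averaging over $i$, some realisation of $P$ has mass at least $\pi_\beta-\beta$ scored strictly below $y$. Take $\beta$ small enough.
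\end{proof}

\section{Proposed Detector of Optimal Order}\label{sec:upper}

A hypersphere of IDK records whether $x$ is closer to its centre than every other subsample point is. We also use the hyperspheres through the second, third and later neighbours of each centre, with weights of both signs.

\subsection{Two geometric properties}

Partition $\R^d\setminus\{0\}$ into $\Gamma=\Gamma(d)$ Borel cones, in each of which any two vectors make an angle below $60^\circ$. Put $K=(A+1)^3$. For a point $x$ and a subsample $(Z_i)$, define
\[
u_x(z)=P\big(B^\circ(z,|z-x|)\big),\qquad r_i=\#\{j\ne i:\ |Z_j-Z_i|<|x-Z_i|\}.
\]
The first lemma is Stone's cone argument \cite{Stone}.

\begin{lem}\label{lem:stone}
For all $w\ge0$, $P\{z\ne x:\ u_x(z)\le w\}\le\Gamma w$. For all $j$, at most $\Gamma(j+1)$ indices $i$ have $Z_i\ne x$ and $r_i\le j$.
\end{lem}

\begin{proof}
Move the apex of the cones to $x$. If $z,z'$ share a cone and $|z'-x|\le|z-x|$, then $|z-z'|<|z-x|$. So if $u_x(z)\le w$, the part of the cone of $z$ within distance $|z-x|$ of $x$ has mass at most $w$. In each cone these parts are nested and cover all such $z$. This proves the first claim. For the second, consider the indices with $r_i\le j$ in one cone. The one farthest from $x$ counts all the others in its $r_i$.
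\end{proof}

\begin{lem}\label{lem:local}
(i) If $x$ is $(k,\varepsilon)$-normal and $\varepsilon/k<v\le1/(Kk)$, there is $r>0$ with $P(B(x,r))\ge v$ and $P(B(x,4r))\le Kv$.
(ii) If $y$ is a $(k,\varepsilon)$-anomaly, then $z\ne y$ and $u_y(z)\ge1/k$ for all $z$ outside a set of mass at most $\varepsilon/k$.
\end{lem}

\begin{proof}
(i) Let $r$ be the least radius with $P(B(x,r))\ge v$. It is positive because $P(\{x\})<v$. Starting from $P(B(x,r/2))<v$, apply Definition~\ref{def:normal} three times. Each step multiplies the bound by at most $A+1$.
(ii) If $z$ lies in a covering set $S$, then $S\subset B^\circ(z,|z-y|)$.
\end{proof}

\subsection{Signed hyperspheres}

Let $N=\lceil22\sqrt{K\Gamma k}\rceil$ and $\sigma=1/N^2$. With $T_N$ the Chebyshev polynomial, define the polynomials
\[
W(\tau)=\frac{1-T_N(1-2\tau)}{2N^2\tau},\qquad Q(\tau)=W(\tau)^2=\sum_jQ_j\tau^j .
\]
For $\psi\ge4N+1$, let $m=\min(\psi-1,N^2)$, and keep only the first $m+1$ subsample points.

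\begin{definition}
The \textbf{signed hypersphere detector} is
\[
h_0(x;Z)=\sum_{i:\,Z_i\ne x}g_{r_i},\qquad g_j=Q_j\Big/\binom mj .
\]
\end{definition}

\begin{thm}\label{thm:upper}
Let $\psi\ge4N+1$, $\varepsilon\le(400K)^{-2}\Gamma^{-1}$ and $\Lambda=16N^2/m$. Then $h=\frac12+h_0/(2\Gamma e^{2\Lambda})$ is a bounded detector of order $\psi$. It resolves $(k,\varepsilon)$ with margin at least
\[
\frac{e^{-3\Lambda}}{14K\Gamma}\ge e^{-C(1+k/\psi)}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: the score.} Given $Z_i=z$, the count $r_i$ is $\mathrm{Bin}(m,u_x(z))$. Hence
\[
\E\,h_0(x;Z)=(m+1)\int_{z\ne x}G(u_x(z))\,dP(z),\qquad G(u)=\sum_jQ_ju^j(1-u)^{m-j}.
\]
We have $G(1)=0$, and $G(u)=Q(\tau)/(1+\tau)^m$ with $\tau=u/(1-u)$ for $u<1$. We claim that
\begin{equation}\label{eq:G}
0\le G(u)\le\min(1,\sigma^2/u^2)\ \text{ on }[0,1],\qquad G(u)\ge1/14\ \text{ on }[0,\sigma/2].
\end{equation}
For $\tau=\sin^2\phi\le1$, with $0\le\phi\le\pi/2$,
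\[
W(\tau)=\frac{\sin^2N\phi}{N^2\sin^2\phi}\le\min(1,\sigma/\tau).
\]
For $\tau>1$, inequality \eqref{eq:cheb} gives $|T_N(1-2\tau)|\le(4\tau)^N\le(1+\tau)^{2N}$, so $Q(\tau)\le(\sigma/\tau)^2(1+\tau)^{4N}$. Since $m\ge4N$ and $\tau\ge u$, the upper bound in \eqref{eq:G} follows. If $u\le\sigma/2$, then $\tau\le\sigma$ and $N\phi\le\pi/2$. Hence $Q(\tau)\ge(2/\pi)^4>1/7$. Also $(1-u)^m\ge1-m\sigma/2\ge1/2$. This proves \eqref{eq:G}.

\emph{Step 2: the gap.} Since $484K\Gamma k\le N^2\le529K\Gamma k$, both $\varepsilon/k$ and $2\Gamma\sigma^2k$ are at most $\sigma/(224K)$.

For a normal $x$, apply Lemma~\ref{lem:local}(i) with $v=\sigma/(2K)$. The set $B(x,r)\setminus\{x\}$ has mass at least $v/2$, and on it $u_x\le P(B(x,2r))\le\sigma/2$. Therefore
\[
\int_{z\ne x}G(u_x)\,dP\ge\frac{\sigma}{56K}.
\]
For an anomaly $y$, write $u^{-2}=\int_u^\infty2w^{-3}dw$. Lemmas~\ref{lem:stone} and \ref{lem:local}(ii) give
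\[
\int_{z\ne y}G(u_y)\,dP\le\frac\varepsilon k+\sigma^2\int_{1/k}^\infty\frac{2\Gamma w}{w^3}\,dw=\frac\varepsilon k+2\Gamma\sigma^2k\le\frac{\sigma}{112K}.
\]
So the scores of $h_0$ at $x$ and $y$ differ by at least $m\sigma/(112K)=1/(7K\Lambda)$.

\emph{Step 3: the range.} The coefficient of $\tau^j$ in $T_N(1-2\tau)$ is $\frac{(-4)^j}{(2j)!}\prod_{i=0}^{j-1}(N^2-i^2)$. Thus the $j$-th coefficient of $W$ has modulus at most $(2N)^{2j}/(2j)!$, and $|Q_j|\le(4N)^{2j}/(2j)!$. Using $\binom mj\ge(m/j)^j$ and $(2j)!\ge j!\,j^j$, we get $|g_j|\le\Lambda^j/j!$. By Lemma~\ref{lem:stone},
\[
|h_0|\le\Gamma\sum_j(j+1)\frac{\Lambda^j}{j!}=\Gamma(1+\Lambda)e^\Lambda\le\Gamma e^{2\Lambda}.
\]
Hence $0\le h\le1$, and the margin is at least $1/(14K\Gamma\Lambda e^{2\Lambda})$. Finally, $\Lambda\le e^\Lambda$ and $\Lambda\le C(1+k/\psi)$.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:margin} and \ref{thm:upper} prove parts (a) and (b) of Theorem~\ref{thm:main}.

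\subsection{How many subsamples are needed?}

A \emph{voting ensemble} averages $t$ independent copies of a possibly randomised detector with values in $\{0,1\}$.

\begin{cor}\label{cor:votes}
Let $\varepsilon$ be as in Theorem~\ref{thm:upper}, and let $C\sqrt k\le\psi\le k/4000$. Consider voting ensembles of order $\psi$ that, for every $P$, rank any given normal point above any given anomaly with probability at least $2/3$. The least size of such an ensemble is $t=\exp(\Theta(k/\psi))$.
\end{cor}

\begin{proof}
Let each member vote $1$ with probability $h$, where $h$ is the detector of Theorem~\ref{thm:upper} and $\gamma$ is its margin. By Chebyshev's inequality for the variance, $O(\gamma^{-2})$ members suffice.

Conversely, take $P,x,y$ and $b$ from Theorem~\ref{thm:margin}. The difference between a member's votes for $x$ and $y$ lies in $\{-1,0,1\}$ and has mean at most $e^{-b}$. Changing it on an event of probability at most $e^{-b}$ makes $+1$ no more likely than $-1$. A sum of such independent variables is positive with probability at most $1/2$. So the ranking is correct with probability at most $\frac12+te^{-b}$, and $t\ge e^b/6$.
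\end{proof}

\subsection{Must the kernel be characteristic?}

\begin{cor}
Let $\varepsilon$ be as in Theorem~\ref{thm:upper}. Some positive semi-definite kernel of rank one, averaged over subsamples of size $O(\sqrt k)$, has a mean embedding score that resolves $(k,\varepsilon)$.
\end{cor}

\begin{proof}
Take $h$ from Theorem~\ref{thm:upper} with $\psi=4N+1$. With independent subsamples $Z$ and $Z'$, put
\[
\kappa(x,y|P)=\E[h(x;Z)h(y;Z')]=s(x|P)\,s(y|P).
\]
Its mean embedding score is $s(x|P)\int s(y|P)\,dP(y)$. The integral is at least $1/2$ because $G\ge0$. So the ranking is that of $s$.
\end{proof}

This kernel maps a distribution affinely to a single number, so it cannot even separate all distributions on three points. Hence \textbf{local anomaly detection needs data dependence, but it does not need a characteristic kernel.}

\section{The Subsample Size of IDK}\label{sec:idk}

Put $C_1=8\ln(1024\Gamma K^2)$ and $c_1=1/(128K^2)$.

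\begin{thm}\label{thm:idk}
If $\psi\ge C_1k$ and $\varepsilon\psi\le c_1k$, then for every $P$, every $(k,\varepsilon)$-normal $x$ and every $(k,\varepsilon)$-anomaly $y$,
\[
s_I(x|P)\ge\frac1{8K^2\psi}\qquad\text{and}\qquad s_I(y|P)\le\frac1{16K^2\psi}.
\]
If $2\le\psi\le ck$, then IDK does not resolve $(k,0)$.
\end{thm}

\begin{proof}
\emph{Normal points.} Apply Lemma~\ref{lem:local}(i) with $v=1/(2K\psi)$. With probability at least $\psi v(1-\frac1{2\psi})^{\psi-1}\ge\psi v/2$, one centre lies in $B(x,r)$ and all the others lie outside $B(x,4r)$. Every point of $B(x,r)$ is then within $2r$ of the first centre and farther than $3r$ from the others. So $B(x,r)$ lies in one cell, and $s_I(x|P)\ge\psi v^2/2=1/(8K^2\psi)$.

\emph{Anomalies.} By Lemmas~\ref{lem:stone} and \ref{lem:local}(ii),
\begin{equation}\label{eq:tail}
\psi\int e^{-\psi u_y/4}dP\le\frac{\varepsilon\psi}k+\psi e^{-\psi/(8k)}\int_{z\ne y}e^{-\psi u_y/8}dP\le\frac{\varepsilon\psi}k+8\Gamma e^{-\psi/(8k)}\le\frac1{64K^2}.
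\end{equation}
Condition on $Z_1=z$ and on $Y$, and let $V=P(B(z,|z-Y|))$. The first hypersphere contains both $y$ and $Y$ with probability at most
\[
\big(1-\max(u_y(z),V)\big)^{\psi-1}\le e^{-\psi(u_y(z)+V)/4}.
\]
For fixed $z$ we have $\Pr(V\le w)\le w$, so $\E e^{-\psi V/4}\le4/\psi$. A union bound over the centres gives $s_I(y|P)\le4\int e^{-\psi u_y/4}dP$. Now use \eqref{eq:tail}.

\emph{Small subsamples.} If $c$ is small, then $2\le\psi\le ck$ implies $k\ge512(2C_1+1)^2$ and $\psi\le c_1k/5$. If $\psi<2C_1$, Theorem~\ref{thm:lower} applies, since IDK has order $\psi+1$. So assume $\psi\ge2C_1$.

Take the clean $k$-mixture with equal weights on balls of radius $1/(3\lambda)$, centred at $1,2,\dots,k-1$ and $3k$ on the first axis. The last centre $x$ is $(k,0)$-normal, and the origin $y$ is a $(k,0)$-anomaly. For the parameters $(2,10/k)$ their roles are reversed. The union of the first $k-1$ balls shows that $x$ is a $(2,10/k)$-anomaly. If $P(B(y,r))<1/2$, then $r<k$ and
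\[
P(B(y,2r))\le\frac{2r+1}k\le2P(B(y,r))+\frac5k ,
\]
so $y$ is $(2,10/k)$-normal. The first part of the theorem, with these parameters, gives $s_I(y|P)>s_I(x|P)$.
\end{proof}

For $\varepsilon_0$ small enough, this proves part (c) of Theorem~\ref{thm:main}.

The proof also covers the vote ``$x$ lies in some hypersphere'', which gives the same ranking as the feature-map norm studied in \cite{IDK}. Its mean is at least $\psi v/2=1/(4K)$ at normal points, and at most $1/(64K^2)$ at anomalies by \eqref{eq:tail}. It thus has a constant margin at $\psi=O(k)$. By Theorem~\ref{thm:margin}, \textbf{no detector achieves a constant margin with subsamples of smaller order than hypersphere isolation uses.}

\section{Relation to Existing Work}\label{sec:relation}

\noindent\textbf{Anomaly detection.} That global scores can miss local anomalies goes back to LOF \cite{LOF}. Sugiyama and Borgwardt \cite{SB} and Ting et al.\ \cite{Gravity} analyse small subsamples for particular nearest neighbour scores. Gu et al.\ \cite{Gu} prove separation for nearest neighbour distances under a gap condition on one common distance scale. Zheng et al.\ \cite{Zheng} give detection conditions for iForest in one-dimensional case studies. Each of these analyses concerns a given score. We know of no earlier lower bound on the subsample size that covers all kernels and isolation mechanisms for this task.

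Reverse neighbour counts are established outlier scores \cite{RNN,CFOF}, and our detector is a signed version of them. The use of Chebyshev weights to reach masses below the sampling resolution follows the support size estimator of Wu and Yang \cite{WY}.

\noindent\textbf{The polynomial method.} Bounding degree through Markov's inequality on integer points is due to Ehlich and Zeller \cite{EZ} and Nisan and Szegedy \cite{NS}. Lemma~\ref{lem:poly}(i) is a discrete form of Szeg\H{o}'s Markov inequality for the weight $e^{-x}$ \cite{Szego}. The comparison of successive levels in Theorem~\ref{thm:finite} resembles Beigel's argument for decision lists \cite{Beigel}, whose degree--weight trade-offs were developed further in \cite{STT}. The closest Boolean analogue that we know of is the square-root threshold degree of surjectivity, which Bun and Thaler \cite{BT} established up to logarithmic factors. Here the extremal configuration and the decomposition of a cluster into separated clumps give bounds without logarithmic loss.

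\section{Conclusions}

For local anomaly detection, one half of the assertion of \cite{IDK} is a theorem and the other half is false. Data dependence is necessary, and clusters of mass $1/k$ require order $\Theta(\sqrt k)$. The characteristic property is not necessary. Between the orders $\sqrt k$ and $k$, subsample size and ensemble size trade off as $\psi\log t=\Theta(k)$, and hypersphere isolation sits at the end where $t$ is constant.

These are worst-case statements. The lower bounds have absolute constants, while the constants of the signed detector grow exponentially with the dimension, and we have not evaluated it experimentally. The sharp threshold concerns ranking every normal point correctly. If only a high AUC is required, Theorem~\ref{thm:auc} shows that the order must still grow with $k$, but the optimal rate remains open.

\end{document}
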